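# ON THE NUMBER OF REGULARIZED SUBPROBLEMS NEEDED FOR ILL-POSED QUADRATIC MINIMIZATION WITH CONSTRAINT AND INEXACT OPERATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider least-squares problems on a closed convex set, with errors $\eta$ in the operator and $\delta$ in the right-hand side, under a power source condition of order $p$. Jaćimović, Krnić and Obradović showed that one variational inequality, regularized by a filter of qualification $p_0$, gives the optimal accuracy if $p\le 2p_0-1$. We treat $p>2p_0-1$, for filters of their class with exact qualification $p_0\ge1$. Suppose that a method accesses the constraint only through $m$ rounds of such inequalities, with arbitrary parameters and right-hand sides, and of metric projections. We prove that the best attainable error, in the worst case over problems and constraints, has the order
$$\delta^{\frac p{p+1}}+\eta^{\frac p{p+2}(1-q^m)},\qquad q=\frac{p+1-2p_0}{(2p_0+1)(p+1)},$$
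uniformly in $m$. The lower bound allows randomization and any prescribed finite number of subproblems per round. Thus, for $p>1$, no bounded number of constrained Tikhonov steps is order optimal. For $\delta=0$, the number of rounds needed is $\ln\ln(1/\eta)/\ln(1/q)+O(1)$.

*2020 Mathematics Subject Classification:* Primary 47A52; Secondary 65J20, 90C60.

*Key words and phrases:* ill-posed problems, convex constraint, iterated regularization, saturation, lower bounds.

## 1. Introduction

Let $H$ and $F$ be real, separable, infinite-dimensional Hilbert spaces. We are concerned with the problem
$$J(u)=\tfrac12\|Au-f\|^2\to\inf,\qquad u\in U,\tag{1.1}$$
where $A\in\mathcal L(H,F)$, $f\in F$, and $U\subseteq H$ is closed and convex. Its solution of least norm, the *normal solution*, is denoted by $u_*$. The residual $Au_*-f$ need not vanish. The available data are $A_\eta$ and $f_\delta$, where
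$$\|A-A_\eta\|\le\eta,\qquad\|f-f_\delta\|\le\delta,\tag{1.2}$$
and the normal solution is supposed to satisfy the power source condition
$$u_*=|A|^ph,\qquad\|h\|\le1,\qquad|A|=(A^*A)^{1/2}.\tag{1.3}$$

Jaćimović, Krnić and Obradović [7] approximate $u_*$ by the solution $u_\alpha\in U$ of
$$\langle g_\alpha^{-1}(A_\eta^*A_\eta)u_\alpha-A_\eta^*f_\delta,\ v-u_\alpha\rangle\ge0,\qquad\forall v\in U.\tag{1.4}$$
Here $g_\alpha$ is a filter of qualification $p_0$ and $g_\alpha^{-1}=1/g_\alpha$. If $p\le2p_0-1$, their Theorem 3.1 gives, for a suitable $\alpha$,
$$\|u_\alpha-u_*\|=O\big(\delta^{\frac p{p+1}}+\eta^{\frac p{p+2}}\big).\tag{1.5}$$
This order is the best possible even for $U=H$. For Tikhonov's filter, however, the restriction on $p$ reads $p\le1$.

Without constraints, a restriction of this kind is removed by repeating the method a fixed number of times [2, 6, 12]. The constrained analogue is the recursion
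$$u_k=\operatorname*{arg\,min}_{u\in U}\big\{\|A_\eta u-f_\delta\|^2+\alpha\|u-u_{k-1}\|^2\big\},\qquad k=1,\dots,n,\quad u_0=0.\tag{1.6}$$
In [7, Section 2] it is identified with (1.4) for the iterated Tikhonov filter. This would be convenient, since (1.6) needs only a solver for the constrained Tikhonov problem. It will follow from our results that the identification is not valid for general $U$.

We ask how far the restriction $p\le2p_0-1$ can be overcome by any use of a solver for (1.4). A method may change the parameter and the right-hand side, project onto $U$, solve many subproblems in parallel, and process the answers in any way. We prove that for $p>2p_0-1$ the best worst-case accuracy after $m$ rounds has the order
$$\delta^{\frac p{p+1}}+\eta^{\kappa_m},\qquad\kappa_m=\frac{p\,(1-q^m)}{p+2},\qquad q=\frac{p+1-2p_0}{(2p_0+1)(p+1)}.\tag{1.7}$$
If the result must belong to $U$ and $\delta=0$, the exact order is
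$$\eta^{\kappa'_m},\qquad\kappa_m'=\frac{p-2(p+1)q^m}{p+2}.\tag{1.8}$$

In particular $\kappa_1'=(2p_0-1)/(2p_0+1)$, so the worst-case order in $\eta$ of the method (1.4) stops improving exactly at $p=2p_0-1$. No bounded number of rounds restores (1.5) beyond that threshold, whereas a doubly logarithmic number does. For Tikhonov's filter and $p=2$, the exponents $\kappa_m$ are $4/9,\ 40/81,\dots$ and the exponents $\kappa'_m$ are $1/3,\ 13/27,\dots$. Both sequences stay below the optimal value $1/2$.

The worst case here includes the choice of $U$. The lower bounds do not concern methods that use an explicit description of $U$, or that change the filter in the subproblem.

Rates for a single constrained Tikhonov step were studied by Neubauer [10] and by Krnić and Potapov [8]. Augmented Lagrangian and Bregman iterations for equations with an exact operator were analysed in [3, 11]. Sprung and Hohage [11] use a fixed number of steps to pass saturation: to any order for unconstrained quadratic regularization, and to third order for convex penalties under variational source conditions. Our upper bound combines the basic estimate of [7] with the varying parameters of [6] and a spectral cut-off between the steps.

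Our lower bound uses the resisting oracle of Nemirovsky and Yudin [9]. The treatment of randomization through almost orthogonal hidden directions follows Woodworth and Srebro [13]. Other lower bounds for proximal and set oracles are given in [1, 4, 5]. Those works concern the optimization error for exact data. We know of no earlier lower bound on the number of constrained subproblems required for order-optimal regularization. The new ingredient is the three-dimensional configuration of Lemma 3.3, which uses the operator error to defeat all values of $\alpha$ at once.

Section 2 specifies the filters and the methods, and presents the optimal iteration. Section 3 proves (1.7) and (1.8). It also shows that, for deterministic methods with a bounded number of subproblems, the loss occurs on a single fixed problem with a compact operator.

## 2. Filters and regularization methods

### 2.1. Filters of exact qualification

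Let $p_0\ge1$ and $\gamma\ge1$. We consider Borel functions $g_\alpha$ on $[0,1]$ such that, for all $\alpha>0$ and $t\in[0,1]$,
$$\frac1{t+\alpha}\le g_\alpha(t)\le\frac1\alpha,\qquad\frac1\gamma\Big(\frac\alpha{t+\alpha}\Big)^{p_0}\le1-tg_\alpha(t)\le\gamma\Big(\frac\alpha{t+\alpha}\Big)^{p_0}.\tag{2.1}$$
After a rescaling of $\alpha$, these are conditions (2.7)–(2.9) of [7] with one addition. The addition is the lower bound for $1-tg_\alpha(t)$, which says that the qualification is exactly $p_0$.

**Example 2.1.** The $n$ times iterated Tikhonov filter, given by $1-tg_\alpha(t)=(1+t/(n\alpha))^{-n}$, satisfies (2.1) with $p_0=n$ and $\gamma=n^n$. For $n=1$ it is Tikhonov's filter $1/(t+\alpha)$.

Put $r_\alpha(t)=g_\alpha^{-1}(t)-t$. By (2.1), $\max\{t,\alpha\}\le g_\alpha^{-1}(t)\le t+\alpha$. Since $r_\alpha=(1-tg_\alpha)g_\alpha^{-1}$, we obtain
$$0\le r_\alpha\le\alpha,\qquad\frac{\rho_\alpha}{2\gamma}\le r_\alpha\le\gamma\rho_\alpha,\qquad\text{where }\rho_\alpha(t)=\alpha\Big(\frac\alpha{t+\alpha}\Big)^{p_0-1}.\tag{2.2}$$
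The function $\rho_\alpha$ is nonincreasing.

From now on we fix a filter satisfying (2.1) and a number $p>2p_0-1$. The letters $c$ and $C$ denote positive constants depending only on $p$, $p_0$ and $\gamma$.

### 2.2. Methods with $m$ rounds

Let $G_\alpha=g_\alpha^{-1}(A_\eta^*A_\eta)$ for $0<\alpha<\infty$, and let $G_\infty=I$. For $z\in H$, denote by $S_U(\alpha,z)$ the unique $u\in U$ such that
$$\langle G_\alpha u-z,\ v-u\rangle\ge0,\qquad\forall v\in U.\tag{2.3}$$
Thus (1.4) defines $S_U(\alpha,A_\eta^*f_\delta)$, and $S_U(\infty,z)$ is the metric projection of $z$ onto $U$.

An *$m$-round method* knows $p$ and receives $\eta,\delta,A_\eta,f_\delta$. From these data it determines a finite number $N$. In each of $m$ rounds it submits $N$ queries $(\alpha,z)\in(0,\infty]\times H$ and receives the answers $S_U(\alpha,z)$. Finally it returns an element $\hat u\in H$. The queries and the result are arbitrary functions of the data and of the answers from earlier rounds.

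A *randomized* method is a random choice among such methods, with a nonrandom $N$. Its error is $\mathbb E\|\hat u-u_*\|$.

For Tikhonov's filter, one query minimizes $\|A_\eta u-\tilde f\|^2+\alpha\|u-\bar u\|^2$ over $U$, with any $\tilde f$ and $\bar u$. Hence the definition covers (1.6), its nonstationary and augmented Lagrangian variants, extrapolation in $\alpha$, and projected gradient steps. Any of these may be followed by arbitrary post-processing.

We call $(A,f,U,A_\eta,f_\delta)$ an *instance* if $\|A\|,\|A_\eta\|,\|f\|\le1$, (1.2) holds, and (1.1) has a normal solution satisfying (1.3). A method is *feasible* if it returns $\hat u\in U$ on every instance.

Let $E_m(\eta,\delta)$ be the infimum, over randomized $m$-round methods, of the supremum of the error over all instances. Let $E_m^{\rm f}(\eta,\delta)$ be the same quantity for feasible methods.

In [7] the unconstrained problem is also assumed to be solvable. This makes no difference here: our upper bounds do not use the assumption, and all our examples satisfy it.

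### 2.3. An iteration with spectral cut-off

For $0<\eta\le1/2$ put
$$\sigma_k=\eta^{\frac{1-q^k}{p+2}}\quad(k\ge0),\qquad\nu=\frac{2p_0}{2p_0+1}.$$
The sequence $\sigma_k$ decreases from $\sigma_0=1$. Since $(1-q)(p+1)=\nu(p+2)$, we have
$$\sigma_k^{p+2}=\eta^{1-q^k},\qquad\Big(\frac{\sigma_{k+1}}{\sigma_k}\Big)^{p+1}=\eta^{\nu q^k},\qquad\sigma_m^p=\eta^{\kappa_m},\qquad\frac{\sigma_m^{2p+2}}\eta=\eta^{\kappa'_m}.\tag{2.4}$$

Let $P_\sigma$ be the spectral projection of $|A_\eta|$ for the interval $(\sigma,1]$, so that $P_1=0$. Starting from $u_0=0$, define
$$u_k=S_U\big(\alpha_k,\ A_\eta^*f_\delta+r_{\alpha_k}(A_\eta^*A_\eta)P_{\sigma_{k-1}}u_{k-1}\big),\qquad\alpha_k=(2\gamma)^{-1/p_0}\,\eta^2\sigma_k^{-2p-2}.\tag{2.5}$$
For Tikhonov's filter this is (1.6), with varying $\alpha$ and with $u_{k-1}$ replaced by its smooth part.

## 3. Accuracy of the regularization methods

We begin with the upper bounds. We use the following known inequality ([12, p. 93], see also [7, Lemma 3.2(a)]): if $\|A\|,\|B\|\le1$ and $\|A-B\|\le\eta\le1/2$, then
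$$\big\||A|^p-|B|^p\big\|\le c_p(1+|\ln\eta|)\,\eta^{\min\{1,p\}}.$$
As $p>1$, this gives
$$\big\||A|^p-|B|^p\big\|\le C\eta^{\frac p{p+2}}\le C\sigma_k^p\qquad\text{for all }k.\tag{3.1}$$

**Lemma 3.1.** *Let $0<\eta\le1/2$, $0\le\delta\le1/2$, $m\ge1$ and $\sigma=\max\{\sigma_m,\delta^{1/(p+1)}\}$. On every instance, the iteration (2.5) satisfies*
$$\|P_\sigma u_m-u_*\|\le C\big(\delta^{\frac p{p+1}}+\eta^{\kappa_m}\big).$$
*If $\delta=0$, then also $\|u_m-u_*\|\le C\eta^{\kappa'_m}$.*

*Proof.* Write $B=A_\eta$ and $D_k=\|G_{\alpha_k}^{1/2}(u_k-u_*)\|$, with $D_0=0$. Fix $k\ge1$, and abbreviate $\alpha=\alpha_k$, $P=P_{\sigma_{k-1}}$ and $e=u_k-u_*$. Then $\|Be\|\le D_k$ and $\sqrt\alpha\|e\|\le D_k$. By (2.4) and the identity $2p_0(1-\nu)=\nu$,
$$\sqrt\alpha\le\sigma_k,\qquad\frac\eta{\sqrt\alpha}=C\sigma_k^{p+1},\qquad\gamma\,\alpha^{p_0}\sigma_{k-1}^{-2p_0}=\frac12\Big(\frac{\sigma_k}{\sigma_{k-1}}\Big)^{p+1}.\tag{3.2}$$

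Taking $v=u_*$ in (2.3), we get
$$D_k^2\le\langle r_\alpha(B^*B)(Pu_{k-1}-u_*),e\rangle+\langle f_\delta-Bu_*,Be\rangle.$$
The optimality of $u_*$ gives $\langle f-Au_*,Ae\rangle\le0$. Also $\|u_*\|\le1$ and $\|f-Au_*\|\le2$. Hence the last term above is at most $(\delta+\eta)\|Be\|+2\eta\|e\|$. It follows that
$$D_k\le\|\psi(|B|)(u_*-Pu_{k-1})\|+\delta+\frac{3\eta}{\sqrt\alpha},$$
where, by (2.1),
$$\psi(s)=r_\alpha(s^2)\,g_\alpha(s^2)^{1/2}\le\gamma\min\{\sqrt\alpha,\ \alpha^{p_0}s^{1-2p_0}\}.$$

Now decompose
$$u_*-Pu_{k-1}=(I-P)|B|^ph+(I-P)(|A|^p-|B|^p)h-P(u_{k-1}-u_*).$$
After application of $\psi(|B|)$, the three terms have norms at most
$$\gamma\alpha^{p_0}\sigma_{k-1}^{p+1-2p_0},\qquad C\sqrt\alpha\,\sigma_k^p,\qquad\gamma\alpha^{p_0}\sigma_{k-1}^{-2p_0}D_{k-1},$$
respectively. We used $p+1>2p_0$ for the first term and (3.1) for the second. For $k=1$ the third term vanishes. By (3.2),
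$$D_k\le\frac12\Big(\frac{\sigma_k}{\sigma_{k-1}}\Big)^{p+1}D_{k-1}+C_1\sigma_k^{p+1}+\delta,$$
with $C_1$ independent of $k$. Induction gives $D_k\le2C_1\sigma_k^{p+1}+2\delta$.

Consequently,
$$\|P_\sigma u_m-u_*\|\le\frac{D_m}\sigma+\|(I-P_\sigma)u_*\|\le C\sigma^p.$$
If $\delta=0$, then $\|u_m-u_*\|\le D_m/\sqrt{\alpha_m}\le C\sigma_m^{2p+2}/\eta$. It remains to apply (2.4). $\square$

The next lemma is the standard two-point bound. It also holds for methods that know $U$.

**Lemma 3.2.** *For $0<\eta\le1/2$ and $0\le\delta\le1/2$, the worst-case error of every method is at least $\max\{\delta^{p/(p+1)},\eta^{p/(p+2)}\}$.*

*Proof.* Take $U=H$, a unit vector $e\in H$, and orthonormal vectors $f_1,f_2\in F$. For $\sigma=\delta^{1/(p+1)}$, put
$$A=A_\eta=\sigma\langle e,\cdot\rangle f_1,\qquad f=\pm\delta f_1,\qquad f_\delta=0.$$
For $\sigma=\eta^{1/(p+2)}$, put
$$A_\eta=\sqrt{\sigma^2-\eta^2}\,\langle e,\cdot\rangle f_1,\qquad A=A_\eta\pm\eta\langle e,\cdot\rangle f_2,\qquad f=f_\delta=f_2.$$
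In each case the two instances have the same data and the same constraint, while $u_*=\pm\sigma^pe=|A|^p(\pm e)$. $\square$

We now construct the difficult instances. Let $B\in\mathcal L(H,F)$, and let $(e_n)_{n\ge1}$ be an orthonormal basis of $H$ such that
$$B^*Be_n=s_n^2e_n,\qquad0<s_n\le s_1=\tfrac12.$$
Fix $\Lambda\ge2$, and put $c_0=(2^{p_0+2}\gamma)^{-1/2}$.

Let $0<\sigma\le1/2$, $0<\varepsilon\le1/8$ and $b>0$. A *block* with parameters $(\sigma,\varepsilon,b)$ consists of three unit vectors $v_1,v_2,v_3$. Their supports in the basis $(e_n)$ are finite, pairwise disjoint, and do not contain the index $1$. On these supports we require, respectively,
$$\sigma/\Lambda<s_n\le\sigma,\qquad s_n\ge3\gamma\sigma,\qquad s_n\le\varepsilon^{1/(2p_0)}\sigma.\tag{3.3}$$
With a block we associate
$$x'=\frac{b\,v_1}{\|Bv_1\|},\qquad x''=\frac{b\,v_2}{\|Bv_2\|},\qquad\varepsilon'=\varepsilon-4\varepsilon^2,\qquad\tau=c_0\,\varepsilon^{1-\frac1{2p_0}}\frac b\sigma,$$
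$$x=x'+x'',\qquad d=\varepsilon x'-\varepsilon'x''+\tau v_3,\qquad w=x-d,\qquad\xi=\frac{5\varepsilon^2b^2}\tau\,v_3.$$

The vector $x$ will be a part of the solution, and $\xi$ a part of the operator error. The next lemma shows that the exact functional prefers $x$ to $w$, although every regularized quadratic form increases on the way from $w$ to $x$.

**Lemma 3.3.** *For every block,*
$$\|Bx\|^2=2b^2,\qquad\|x'\|\ge\frac b\sigma,\qquad\|d\|\le\|x\|,\qquad\big\||B|^{-p}x\big\|\le\sqrt2\Big(\frac\Lambda\sigma\Big)^{p+1}b,\tag{3.4}$$
$$\|\xi\|=\frac5{c_0}\,\varepsilon^{1/\nu}b\sigma,\qquad\langle\xi,d\rangle=5\varepsilon^2b^2,\qquad\langle\xi-B^*Bx,d\rangle=\varepsilon^2b^2.\tag{3.5}$$
*Moreover, if $G=I$, or if $G=g_\alpha^{-1}(B^*B)$ with any $\alpha>0$, then*
$$\langle Gw,d\rangle\ge0.\tag{3.6}$$
*If $v_1,v_2,v_3$ are basis vectors, then also $\langle(I+\mu G)^{-1}Gw,d\rangle\ge0$ for all $\mu\ge0$.*

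*Proof.* Relations (3.4) and (3.5) follow from the definitions. For the bound on $d$, note that $\tau\le c_0\|x'\|$ and $\varepsilon^2+c_0^2\le1$. For the last equality, note that $\langle Bx,Bd\rangle=(\varepsilon-\varepsilon')b^2=4\varepsilon^2b^2$.

For an operator $T$ that is diagonal in $(e_n)$, we have
$$\langle Tw,d\rangle=\varepsilon(1-\varepsilon)\langle Tx',x'\rangle-\varepsilon'(1+\varepsilon')\langle Tx'',x''\rangle-\tau^2\langle Tv_3,v_3\rangle.\tag{3.7}$$
Here $0<\varepsilon'(1+\varepsilon')\le\varepsilon-3\varepsilon^2$, and $\tau\|Bv_3\|\le\varepsilon b$ by (3.3). Taking $T=B^*B$, we obtain
$$\langle Bw,Bd\rangle\ge\varepsilon^2b^2.$$

Next take $T=r_\alpha(B^*B)$. We use (2.2), the monotonicity of $\rho_\alpha$, and the bounds $\|x'\|\ge b/\sigma$ and $\|x''\|\le b/(3\gamma\sigma)$. They give
$$\langle r_\alpha(B^*B)w,d\rangle\ge\Big(\frac1{4\gamma}-\frac1{9\gamma}\Big)\varepsilon\rho_\alpha(\sigma^2)\frac{b^2}{\sigma^2}-\alpha\tau^2.$$
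Adding the two estimates and putting $\theta=\alpha/\sigma^2$, we find
$$\frac{\langle g_\alpha^{-1}(B^*B)w,d\rangle}{b^2}\ge\varepsilon^2+\frac{\varepsilon\theta}{8\gamma}\Big(\frac\theta{1+\theta}\Big)^{p_0-1}-c_0^2\,\theta\,\varepsilon^{2-1/p_0}.$$

If $\theta\le\varepsilon^{1/p_0}$, the first term on the right dominates the last one. Otherwise $\theta/(1+\theta)\ge\varepsilon^{1/p_0}/2$, and the second term dominates the last one, by the choice of $c_0$. This proves (3.6) for finite $\alpha$. The case $G=I$ follows because $\alpha^{-1}g_\alpha^{-1}(B^*B)\to I$ as $\alpha\to\infty$.

Finally, suppose that the $v_i$ are basis vectors, with $Gv_i=G_iv_i$. For a function $\chi$, formula (3.7) reads
$$\langle\chi(G)w,d\rangle=a_1\chi(G_1)-a_2\chi(G_2)-a_3\chi(G_3),$$
where the numbers $a_i>0$ do not depend on $\chi$. By (3.6), $a_1\ge a_2+a_3$ and $a_1G_1\ge a_2G_2+a_3G_3$. The function $\chi(t)=t/(1+\mu t)$ is concave and increasing, and $\chi(0)=0$. Therefore
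$$a_2\chi(G_2)+a_3\chi(G_3)\le a_1\chi\Big(\frac{a_2G_2+a_3G_3}{a_1}\Big)\le a_1\chi(G_1).\qquad\square$$

A *chain* is a finite or infinite sequence of blocks, indexed by $k=0,1,\dots$, with pairwise disjoint supports and such that
$$b_{k+1}\le\tfrac12\varepsilon_kb_k,\qquad\sum_k\|\xi_k\|\le\tfrac12,\qquad\sum_k\big\||B|^{-p}x_k\big\|\le1.\tag{3.8}$$
The number $\Lambda$ may vary from block to block. For a chain we put $\xi=\sum_k\xi_k$ and
$$f=2Be_1,\qquad A=B+\langle\xi,\cdot\rangle f,\qquad u_*=\sum_kx_k,\qquad y_k=\sum_{j<k}x_j+w_k.\tag{3.9}$$

**Lemma 3.4.** *The operator $A$ is injective, $\|A\|\le1$, $\|f\|=1$, $\|A-B\|=\|\xi\|$ and $f=A(2e_1)$. If $n\ne1$ lies outside the support of $\xi$, then $A^*Ae_n=s_n^2e_n$. The element $u_*$ satisfies (1.3), and for every $k$,*
$$\langle J'(u_*),y_k-u_*\rangle\ge\tfrac14\varepsilon_k^2b_k^2,\qquad\langle\xi,u_*-y_k\rangle=\langle\xi_k,u_*-y_k\rangle=5\varepsilon_k^2b_k^2.\tag{3.10}$$

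*Proof.* We have $A=B(I+2\langle\xi,\cdot\rangle e_1)$. The second factor is invertible and fixes $e_1$, because $\xi\perp e_1$. This gives the first assertions.

Next, $A^*=B^*+\langle f,\cdot\rangle\xi$, and $f\perp Be_n$ for $n\ne1$. This gives the assertion about $A^*Ae_n$. The supports of $u_*$ and $\xi$ are disjoint, so (1.3) holds with $h=\sum_k|B|^{-p}x_k$.

Furthermore,
$$J'(u_*)=A^*(Bu_*-f)=B^*Bu_*-\xi-\tfrac12e_1,\qquad y_k-u_*=-d_k-\sum_{j>k}x_j.$$
The second relation in (3.10) now follows from (3.5). By (3.4) and (3.5),
$$\langle J'(u_*),y_k-u_*\rangle=\varepsilon_k^2b_k^2-2\sum_{j>k}b_j^2.$$
Since $b_{j+1}\le b_j/16$, we have $2\sum_{j>k}b_j^2\le3b_{k+1}^2\le\frac34\varepsilon_k^2b_k^2$. $\square$

It remains to choose the parameters. Suppose that
$$\eta^{q^m}\le2^{-8}.\tag{3.11}$$
Let $0<\lambda\le1/2$ and $c_1=\min\{c_0/80,\ \Lambda^{-p-1}/3\}$. An *$(\eta,\lambda)$-segment* consists of $m+1$ blocks with pairwise disjoint supports and with parameters $(\lambda\sigma_k,\varepsilon_k,b_k)$, where
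$$\varepsilon_k=4\eta^{\nu q^k},\qquad b_k=c_1\lambda^{p+2}\,2^{k-m}\sigma_k^{p+1},\qquad k=0,\dots,m.$$
Since $\nu\ge2/3$, condition (3.11) ensures that $\varepsilon_k\le1/8$. By (2.4), (3.4) and (3.5), we have $b_{k+1}=\varepsilon_kb_k/2$ and
$$\|\xi_k\|\le40c_0^{-1}c_1\lambda\,2^{k-m}\eta,\qquad\big\||B|^{-p}x_k\big\|\le\sqrt2\,\Lambda^{p+1}c_1\lambda\,2^{k-m}.$$
Therefore a segment is a chain, and
$$b_0\le\lambda,\qquad\sum_k\|\xi_k\|\le\lambda\eta,\qquad\sum_k\big\||B|^{-p}x_k\big\|\le\lambda,\tag{3.12}$$
$$\|x_m'\|\ge c_1\lambda^{p+1}\eta^{\kappa_m},\qquad\frac{b_m^2}\eta=c_1^2\lambda^{2p+4}\eta^{\kappa_m'}.\tag{3.13}$$

We are ready for the main theorem.

**Theorem 3.1.** *Let the filter satisfy (2.1), and let $p>2p_0-1$. There are constants $c,C>0$, depending only on $p$, $p_0$ and $\gamma$, such that for all $m\ge1$, $0<\eta\le1/2$ and $0\le\delta\le1/2$:*

(a) $\ c\big(\delta^{\frac p{p+1}}+\eta^{\kappa_m}\big)\le E_m(\eta,\delta)\le C\big(\delta^{\frac p{p+1}}+\eta^{\kappa_m}\big)$;

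(b) $\ c\,\eta^{\kappa'_m}\le E_m^{\rm f}(\eta,0)\le C\eta^{\kappa_m'}$.

*The upper bounds are attained by deterministic methods with one query per round.*

*Proof.* The upper bounds are Lemma 3.1, and Lemma 3.2 supplies the term with $\delta$ in the lower bound. If (3.11) fails, then
$$\eta^{\kappa_m}\le\eta^{\kappa_m'}\le2^{16}\eta^{p/(p+2)},$$
and Lemma 3.2 completes the proof. We therefore assume (3.11).

*Step 1. A finite family of instances.* Let each of the numbers $2^{-j}$, $j\ge1$, occur infinitely often among the $s_n$. Take $\Lambda=2$ and $\lambda=1/(6\gamma)$. The data will be $A_\eta=B$ and $f_\delta=f=2Be_1$. They determine the number $N$ of the given method.

For $0\le k\le m$ and $i=1,2,3$, choose pairwise disjoint sets $Z_{k,i}$, each consisting of $D$ indices different from $1$. On $Z_{k,i}$ we require $s_n$ to be constant and to satisfy the $i$-th condition in (3.3) for the $k$-th block of an $(\eta,\lambda)$-segment. Choose $v_{k,i}$ uniformly from $\{e_n:n\in Z_{k,i}\}$, independently for all $k$ and $i$. This gives a random segment, and we use the notation (3.9). The coefficients of $x_k$, $d_k$ and $\xi_k$ with respect to the $v_{k,i}$ are nonrandom and do not depend on $D$.

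Put $y_{m+1}=u_*$ and $\omega_k=(m+1-k)\omega$, where $\omega>0$ is so small that
$$\omega_0\le\min\big\{\tfrac18\varepsilon_m^2b_m^2,\ \tfrac15\|x_m'\|\big\}.$$
With $\mathbb B$ the closed unit ball of $H$, define
$$U_k=\operatorname{conv}\bigcup_{j\le k}(y_j+\omega_j\mathbb B),\qquad U=U_{m+1}.$$
These sets are weakly compact. For $k\le m$, the set $U_k$ depends only on the blocks $0,\dots,k$.

The numbers $\varepsilon_kb_k$ decrease, and $\|J'(u_*)\|\le2$. Hence (3.10) gives $\langle J'(u_*),v-u_*\rangle\ge0$ for all $v\in U$. Thus $u_*$ is the unique solution of (1.1). By Lemma 3.4 and (3.12), we have an instance for every choice of the $v_{k,i}$.

*Step 2. An auxiliary run.* Fix a deterministic method. Run it while answering the queries of round $k+1$ by $S_{U_k}$ instead of $S_U$, for $k=0,\dots,m-1$. The queries of round $k+1$ then depend only on the blocks with index less than $k$. The result $\hat u$ is independent of block $m$.

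Write $z_Z$ for the part of $z$ with indices in $Z$. Fix $0<\theta\le1/2$ such that
$$2\theta\sqrt{3(m+1)}\,\max_{j,k}\|y_j-y_k\|\le\omega.\tag{3.14}$$
For a fixed $z$, the inequality
$$|\langle z,v_{l,i}\rangle|\le\theta\|z_{Z_{l,i}}\|\tag{3.15}$$
fails with probability at most $1/(\theta^2D)$.

Let $\Omega$ be the event that both of the following hold:

- (3.15) is true for every right-hand side $z$ of round $k+1$, for all $k<m$, all $l\ge k$ and all $i$;
- (3.15) is true for $z=\hat u$ and $(l,i)=(m,1)$.

By independence and the union bound, $\Omega$ has probability at least $1/2$ if
$$D\ge2\theta^{-2}\big(3Nm(m+1)+1\big).$$
We fix such a $D$.

*Step 3. On $\Omega$, the auxiliary run is the true run.* Let $(\alpha,z)$ be a query of round $k+1$. Put $G=G_\alpha$, $u=S_{U_k}(\alpha,z)$ and $\zeta=z-Gu$. Then $u$ maximizes $\langle\zeta,\cdot\rangle$ on $U_k$. We must show that it does so on $U$, and we may assume that $\zeta\neq0$.

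Write $u$ as a convex combination of points of the balls $y_j+\omega_j\mathbb B$, $j\le k$, with weights $t_j$. By maximality, each point with positive weight equals $y_j+\omega_j\zeta/\|\zeta\|$. Hence $u=y+\mu\zeta$, where $y=\sum_{j\le k}t_jy_j$ and $\mu>0$. With $M=(I+\mu G)^{-1}$, we obtain
$$\zeta=Mz-MGy.$$

Let $j>k$. The vector $y_j-y_k$ is the sum of $d_k$ and of vectors from later blocks. The component of $y$ in block $k$ is $t_kw_k$, and $y$ has no component in later blocks. By the last assertion of Lemma 3.3,
$$\langle\zeta,y_j-y_k\rangle=\langle Mz,y_j-y_k\rangle-t_k\langle MGw_k,d_k\rangle\le\langle Mz,y_j-y_k\rangle.$$

Now let $l\ge k$, $Z=Z_{l,i}$ and $v=v_{l,i}$. On the indices in $Z$ the operator $M$ is scalar, and $Mz$ differs from $\zeta$ only in the coordinate of $v$. Therefore (3.15) yields
$$|\langle Mz,v\rangle|\le\theta\|(Mz)_Z\|\le\theta\big(\|\zeta\|+|\langle Mz,v\rangle|\big),$$
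so that $|\langle Mz,v\rangle|\le2\theta\|\zeta\|$. There are at most $3(m+1)$ such vectors $v$, and $y_j-y_k$ lies in their span. By (3.14), $\langle\zeta,y_j-y_k\rangle\le\omega\|\zeta\|$.

Since $\omega+\omega_j\le\omega_k$, it follows that
$$\langle\zeta,y_j\rangle+\omega_j\|\zeta\|\le\langle\zeta,y_k\rangle+\omega_k\|\zeta\|\le\langle\zeta,u\rangle.$$
Thus $u=S_U(\alpha,z)$. By induction on the rounds, the two runs coincide on $\Omega$.

*Step 4. The error on $\Omega$.* Let $Z=Z_{m,1}$, $v=v_{m,1}$ and $a=\|x'_m\|$. Then $(u_*)_Z=av$. Write $\hat u_Z=tv+v^\perp$ with $v^\perp\perp v$. By (3.15) and $\theta\le1/2$, we have $|t|\le\|v^\perp\|$. Hence
$$a\le|a-t|+\|v^\perp\|\le2\|\hat u-u_*\|.$$
By (3.13), $\|\hat u-u_*\|\ge c\eta^{\kappa_m}$.

Suppose now that the method is feasible. Then $\hat u$ lies within distance $\omega_0$ of a convex combination $\sum_{k\le m+1}t_ky_k$. We have $(y_k)_Z=0$ for $k<m$, while $(y_m)_Z=(1-\varepsilon_m)av$ and $(y_{m+1})_Z=av$. Therefore
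$$\tfrac78a(t_m+t_{m+1})-\omega_0\le t\le\|v^\perp\|\le\omega_0,$$
which gives $t_m+t_{m+1}\le1/2$.

By (3.10), all the numbers $\langle\xi,u_*-y_k\rangle$ are nonnegative. For $k<m$ they equal $20b_{k+1}^2\ge20b_m^2$. Consequently,
$$\eta\|\hat u-u_*\|\ge\langle\xi,u_*-\hat u\rangle\ge10b_m^2-\omega_0\ge b_m^2.$$
By (3.13), $\|\hat u-u_*\|\ge c\eta^{\kappa_m'}$.

The event $\Omega$ has probability at least $1/2$. So the mean error of every deterministic method over our finite family is at least half of the corresponding bound. The family depends on the method only through $N$. Averaging over the random choices of a randomized method gives the same estimate for it, and hence on at least one instance of the family. $\square$

**Corollary 3.1.** *Under the conditions of Theorem 3.1, let $K$ be a sufficiently large constant. The least $m$ for which $E_m(\eta,0)\le K\eta^{p/(p+2)}$ equals*
$$\frac{\ln\ln(1/\eta)}{\ln(1/q)}+O(1),\qquad\eta\to0.$$
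*The same holds for $E_m^{\rm f}$.*

*Proof.* Put $X=q^m\ln(1/\eta)$. By Theorem 3.1, both $E_m(\eta,0)$ and $E^{\rm f}_m(\eta,0)$, divided by $\eta^{p/(p+2)}$, lie between $c\exp(X/3)$ and $C\exp(2X)$. If $K\ge C\exp(2)$, then $X\le1$ is sufficient and $X\le3\ln(K/c)$ is necessary. $\square$

In the proof of Theorem 3.1, the problem depends on $\eta$ and its operator is not compact. The next theorem removes both features, at the cost of an arbitrarily slowly vanishing factor. Its hypothesis on $B$ holds, for example, if $s_n\asymp n^{-a}$ or $s_n\asymp\exp(-an)$ with $a>0$.

**Theorem 3.2.** *Let the filter satisfy (2.1), and let $p>2p_0-1$. Let $B$ be compact and injective, with singular values $1/2=s_1\ge s_2\ge\cdots$ such that $\inf_ns_{n+1}/s_n>0$. Let a deterministic $m$-round method be given, with $m$ and $N$ independent of the data. Let $\varphi$ be a positive function with $\varphi(\eta)\to0$ as $\eta\to0$.*

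*Then there exist an injective rank-one perturbation $A$ of $B$, an element $f$ in its range, and a compact convex set $U$ with the following properties. The solution $u_*$ of (1.1) satisfies (1.3). There are numbers $\eta_l\to0$ and operators $A_l$ with $\|A_l\|\le1$ and $\|A-A_l\|\le\eta_l$ such that the results $\hat u_l$ of the method for the data $(\eta_l,0,A_l,f)$ satisfy*
$$\|\hat u_l-u_*\|\ge\varphi(\eta_l)\,\eta_l^{\kappa_m},\qquad l=1,2,\dots.$$
*If the method is feasible, the same holds with $\kappa'_m$ in place of $\kappa_m$.*

*Proof.* We build an infinite chain in stages, adding an $(\eta_l,\lambda_l)$-segment at stage $l$. The blocks are numbered consecutively through all stages, and $V_k=\operatorname{conv}\{y_0,\dots,y_k\}$. Let $\xi^{(l)}$ be the sum of the $\xi_k$ of stage $l$, and put
$$f=2Be_1,\qquad\xi^{<l}=\sum_{i<l}\xi^{(i)},\qquad A_l=B+\langle\xi^{<l},\cdot\rangle f.$$
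The operator $A_l$ is known at the beginning of stage $l$.

*Step 1. The parameters of stage $l$.* Put $T=l(mN+1)$. Let $W$ be $3(m+1)(T+1)$ plus the number of indices already used, including the index $1$. By the hypothesis on $s_n$, we can choose $\Lambda\ge2$ such that each interval $(\sigma/\Lambda,\sigma]$, $0<\sigma\le1/2$, contains at least $W$ singular values, counted with multiplicity. This determines $c_1$ for the present stage.

Choose $\lambda_l\le2^{-l-1}$ such that $3\gamma\lambda_l\le s_W$ and $\lambda_l\le\varepsilon_jb_j/2$ for all earlier blocks $j$. Then choose $\eta_l$ satisfying (3.11), less than half of all earlier values, and such that
$$\varphi(\eta_l)\le c_1^2\lambda_l^{2p+4},\qquad\eta_l^{1/3}\le\varepsilon_j^2b_j^2\quad\text{for all earlier blocks }j.\tag{3.16}$$

For each block of the new segment, each of the three ranges in (3.3) contains at least $W$ indices. So each of the $3(m+1)$ new vectors can be chosen within $T+1$ unused indices of its range, and orthogonal to any $T$ prescribed vectors.

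*Step 2. The blocks of stage $l$.* Run the method on the data $(\eta_l,0,A_l,f)$. When the queries of a round have been submitted, choose the next block, say block $k$. Take its three vectors orthogonal to all right-hand sides submitted so far, in this and in earlier stages. Answer the queries by $S_{V_k}$.

After $m$ rounds the method returns $\hat u_l$. Choose the last block of the segment orthogonal to all these right-hand sides and to $\hat u_l$.

By (3.12), all the blocks together form a chain. Define $A$ and $u_*$ by (3.9), and let $U$ be the closed convex hull of all the $y_k$. Since $\|d_k\|\le\|x_k\|\to0$, we have $y_k\to u_*$. Thus $U$ is compact and contains $u_*$. By Lemma 3.4, $u_*$ is the unique solution of (1.1) and satisfies (1.3). Moreover, $\|A_l\|\le1$ and
$$\|A-A_l\|\le\sum_{i\ge l}\lambda_i\eta_i\le\eta_l.$$

*Step 3. The answers are correct for $U$.* Let $(\alpha,z)$ be a query of stage $l$, answered by $u=\sum_{i\le k}t_iy_i\in V_k$. Let $G$ be the operator of this query, formed with $A_l$.

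The operators $A_l^*A_l$ and $B^*B$ agree on the basis vectors in the supports of the blocks $j\ge k$, by the computation in Lemma 3.4. Also, $z$ is orthogonal to all these blocks. Hence, for $j>k$, inequality (3.6) gives
$$\langle Gu-z,y_j-y_k\rangle=t_k\langle Gw_k,d_k\rangle\ge0.$$
Together with $\langle Gu-z,y_i-u\rangle\ge0$ for $i\le k$, this shows that $u=S_U(\alpha,z)$. Thus $\hat u_l$ is the true result of the method.

*Step 4. The error.* Now let $k$ be the last block of stage $l$. Since $\hat u_l\perp x_k'$, relations (3.13) and (3.16) give
$$\|\hat u_l-u_*\|\ge\|x_k'\|\ge\varphi(\eta_l)\eta_l^{\kappa_m}.$$

For a feasible method, put $\xi'=\xi^{(l)}+\eta_l\xi^{<l}$, so that $\|\xi'\|\le\eta_l$. We have $\langle\xi',u_*-y_j\rangle\ge0$ for all $j$, and
$$\langle\xi',u_*-y_j\rangle\ge b_k^2\qquad\text{for }j<k.$$
For blocks $j$ of stage $l$, this follows from (3.10). For earlier blocks, it follows from (3.10), (3.16) and the bound $b_k^2\le\eta_l^{2\nu}\le\eta_l^{4/3}$.

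On the other hand, $\langle x_k',y_j\rangle$ vanishes for $j<k$ and is at least $\frac78\|x_k'\|^2$ for $j\ge k$. Hence, for a sufficiently large $L$, the inequality
$$\langle\xi',u_*-u\rangle+L\langle x'_k,u\rangle\ge b_k^2$$
holds at every $y_j$, and therefore on $U$. Taking $u=\hat u_l$ and using (3.13) and (3.16), we obtain
$$\|\hat u_l-u_*\|\ge b_k^2/\eta_l\ge\varphi(\eta_l)\eta_l^{\kappa'_m}.\qquad\square$$

**Remark 3.1.** Let $n\ge2$ and $1<p\le2n-1$. By [7, Theorem 3.1], inequality (1.4) with the $n$ times iterated Tikhonov filter has error $O(\eta^{p/(p+2)})$ for $\delta=0$ and a suitable $\alpha$. The recursion (1.6), with $\alpha$ chosen from the data, is a feasible $n$-round method for the filter with $p_0=1$. By Theorem 3.2, there is a fixed problem on which its error is not $O(\eta^\kappa)$ for any $\kappa>\kappa_n'$, and $\kappa'_n<p/(p+2)$.

So the theorem of [7] concerns (1.4) and cannot be transferred to (1.6). By Corollary 3.1, matching the worst-case accuracy of that single inequality takes a number of rounds of constrained Tikhonov problems that grows like $\ln\ln(1/\eta)$.
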